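# Learning multi-index models with noisy queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptive queries to a noisy function $a\mapsto f(\Theta a)$ on the $d$-dimensional unit ball are needed to find $q$ of its $r$ hidden directions. Earlier near-optimal bounds cover single-index models with regular monotone links and special polynomials. We treat every bounded Lipschitz link, for any fixed $r$ and $q$. The answer is a quantity defined in dimension $O(r^2)$, which we call the *trapping number*. It is related to the effective independence number of weighted feedback graphs. We prove that it is a lower bound up to a constant and, unless it is exponential in a power of $d$, an upper bound up to logarithmic factors. Both bounds allow a factor $1+\varepsilon$ in the conditioning of $\Theta$. For polynomial links, the result gives the exact exponent of $d$.

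## 1 Introduction

In many sequential decision problems, the reward depends on a high-dimensional action only through a few unknown linear forms. A learner has to find these directions before it can exploit them. A blindly chosen action has correlation about $1/\sqrt d$ with each of them, so this search can dominate the cost of learning. Rajaraman, Han, Jiao and Ramchandran (2024) call it the *burn-in* and ask how its cost depends on the link function. For one hidden direction and a monotone or even link, they prove upper and lower bounds and leave the gap between them open. In this paper, we answer the question without monotonicity and for any fixed number of directions.

As an example, consider steering an antenna array whose received power depends on a few propagation paths. A strong path may be found early. A second path may become visible only once the first is aligned. A sharp resonance would be very informative, but it is useless until the array is calibrated well enough to hit it. A general bound has to account for all three effects.

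A natural strategy is to keep the directions that look reliable and search for new ones around them. This raises two difficulties. First, there is no single cutoff for reliability, since different directions are learned at very different rates. Second, a direction whose estimate has a tiny error can still be badly calibrated if the link is rough.

Our main tool resembles an estimate of Kocák, Neu and Valko (2016), who met the cutoff problem in online learning with noisy side observations. They multiply each observation by its signal weight $s$ and normalize by the mean squared weight plus an *implicit exploration* term. This competes with the best cutoff, at a price logarithmic in the added term. The resulting regret depends on the *effective independence number* $\min_\varepsilon\alpha(\varepsilon)/\varepsilon^2$. We use a matrix estimate of similar form. Each hypothesis about $\Theta$ is viewed as making a noisy side observation of a perturbation of the action. The weighted estimate then identifies what all plausible hypotheses agree on, at every scale at once. Our algorithm collects these directions, and we show that whenever it stalls, its state defines a prior that defeats *every* learner.

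The closest work is that of Rajaraman et al. (2024). Their lower bound measures the available signal by the value of the link, while their upper bound uses its slope. They conjecture that increments over a distance $1/\sqrt d$ are the correct measure. Our lower bound contains this rate as a special case, and we show that it can be too optimistic by a factor $d$ for general links. Rajaraman and Han (2026) attain the earlier upper bound by gradient descent for convex increasing links. Lattimore and Hao (2021) and Huang et al. (2021) obtain near-optimal rates for phase retrieval and for certain low-rank polynomials.

Several other lines of work are related. Fornasier et al. (2012) and Diakonikolas et al. (2024) learn multi-index models from queries by estimating gradients, without matching bounds for individual links. Dey et al. (2026) and Ma and Cai (2026) bound the regret over classes of unknown single-index links. The decision-estimation coefficient (Foster et al., 2021; Chen et al., 2024) applies to our problem, but its general upper and lower bounds differ by an estimation term of order $d$. For passive Gaussian data, the cost of efficient learning is described by leap exponents (Abbe et al., 2023; Damian et al., 2025). Corollary 1 gives an information-theoretic counterpart for adaptive queries.

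## 2 Background

Fix integers $1\le q\le r$ and a number $\kappa>1$. A symmetric matrix is *$\kappa$-bounded* if its eigenvalues lie in $[1/\kappa,\kappa]$. The link $f:\mathbb R^r\to[-1,1]$ is known and $\Lambda$-Lipschitz. It may depend on $d$, and $\Lambda$ will enter only through logarithms.

> **Protocol**
> 1. The environment picks $\Theta\in\mathbb R^{r\times d}$ such that $\Theta\Theta^\top$ is $\kappa$-bounded.
> 2. In each round $t$, the learner picks $a_t\in\mathbb R^d$ with $|a_t|\le1$. It observes $c_t=f(\Theta a_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians.
> 3. The learner returns a $q$-dimensional subspace $\widehat V$.

Let $\Pi$ be the projection onto the row space of $\Theta$. The learner's *score* is the minimum of $|\Pi v|^2$ over unit vectors $v\in\widehat V$. We write $T_q^*(\kappa)$ for the least number of rounds that allows an expected score of at least $1/2$ for every $\Theta$. Thus $q=1$ is the burn-in problem, and $q=r$ asks for the whole index space.

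It is convenient to rescale:
$$W=\sqrt d\,\Theta,\qquad g(u)=f(u/\sqrt d),\qquad \Sigma=WW^\top/d .$$
The mean reward is then $g(Wa)$, and a blind action has $|Wa|\approx1$.

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^r$, independent of everything else. We write $P_S$ for the projection onto a subspace $S$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Unless stated otherwise, constants depend only on $r$ and $\kappa$.

## 3 Algorithms and main result

We first define the quantity that appears in our bounds. Let $k=r(r+1)/2$.

**Definition 1.** A *trap* consists of:

- a box $X=\prod_{i\le k}[-x_i,x_i]$ with $1\le x_i\le\sqrt d$;
- a measurable function $h(b,u)\in[-1,1]$ of $u\in X$ and $b\in\mathbb R^{q-1}$, $|b|\le 1$;
- random matrices $F,M,N$ of sizes $r\times(q-1)$, $r\times k$ and $r\times r$, such that $FF^\top+MM^\top+NN^\top$ is almost surely $\kappa$-bounded.

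Let $\omega_i$ be the largest change in $h$ when $u_i$ alone moves by at most $1$, and let
$$\gamma=\sup_{u\in X,\ |b|^2+\rho^2\le1}\ \mathbb E\Big[\big(g(\sqrt d\,Fb+Mu+\rho NZ)-h(b,u)\big)^2\Big].$$
The *leak* of the trap and the *trapping number* of the link are
$$\ell=\gamma+\sum_{i=1}^k\Big(\frac{\omega_i^2}{x_i^2}+e^{-x_i}\Big),\qquad \tau_q^*(\kappa)=\sup_{\text{traps}}\frac1\ell .$$

The columns of $F$ are directions conceded to the learner. Column $i$ of $M$ is a direction that it learns only up to correlation $x_i/\sqrt d$, and $N$ holds directions about which it learns nothing. The function $h$ is what the link looks like to a learner who does not know the three matrices. Section 4 gives examples.

**Theorem 1.** There is a constant $C$ such that, for all $\varepsilon\in(0,1]$ and $d\ge C/\varepsilon^2$,
$$T_q^*\big((1+\varepsilon)\kappa\big)\ \ge\ \tau^*_q(\kappa)/C .$$

We now describe a matching algorithm. It is Bayesian, and the minimax theorem will supply its prior. Let $\pi$ be the current posterior of $W$ and let $H(a)=\mathbb E_\pi\, g(Wa)$.

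### 3.1 A naïve algorithm

Call $\pi$ *$\delta$-flat* on a subspace $V$ if $\|g(Wa)-H(a)\|_2\le\delta$ for all $a\in V$ with $|a|\le1$. Repeatedly querying an action that violates this condition achieves flatness after $\widetilde O(\dim V/\delta^2)$ rounds in expectation, as we show in Section 5.

Taking $V=\mathbb R^d$ certifies only $\delta^2\approx d/T$ after $T$ rounds. For the cubic link, this says nothing until $T\approx d^4$, although about $d^3$ rounds suffice. A subspace of dimension $n$ gives the finer resolution $n/T$, but it exposes only an $n/d$ fraction of each hidden direction. The best $n$ differs between directions, so we use all scales together.

### 3.2 An adaptive algorithm: Shrink-WIX

Given $T\ge1$ and $\varepsilon\in(0,1]$, set
$$L=\varepsilon^{-1}\log\big(dT(1+\Lambda)\big),\qquad \beta=L^{-6},\qquad \eta=\frac1{rT(1+\Lambda)^2}.$$
Let $n_0=\lceil L^{C_0}\rceil$ for a large constant $C_0$. Let $n_j=\min\{2^jn_0,d\}$, and let $J$ be the first index with $n_J=d$. We identify $V_j=\mathbb R^{n_j}$ with the first $n_j$ coordinates of $\mathbb R^d$ through the inclusion $\iota_j$.

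Suppose that an action is perturbed by $Ay$, where $A$ is a fixed matrix and $y$ is standard Gaussian. Imagine that hypothesis $W$ receives the side observation $c=sy+R^{1/2}Z$, with weight $s=WA$ and a noise covariance $R\succ0$ that may depend on $W$. Its weighted estimate of $y$ is $s^\top(ss^\top+R)^{-1}c$, which has covariance
$$G=s^\top(ss^\top+R)^{-1}s=I-(I+s^\top R^{-1}s)^{-1}. \tag{1}$$
The matrix $R$ plays the role of implicit exploration. The following routine removes the directions that almost all hypotheses observe well.

> **Shrink$(A,R)$.** Start with $K=I$, and always compute $G$ from $s=WAK$. While some unit vector $v$ has $\mathbb E_\pi[v^\top Gv]>1-\beta$, replace $K$ by $K(I-vv^\top/2)$. Return $K$ and the span $U$ of the vectors $v$ used.

> **Algorithm 1: Shrink-WIX.** Start with $S_0=\dots=S_J=\{0\}$, and write $S=\sum_jS_j$. Repeat the following stage.
> 1. Query violating actions until $\pi$ is $\sqrt{n_j/T}$-flat on $S+V_j$ for all $j$ simultaneously.
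> 2. For each $j$, compute $(K_j,U_j)=\mathrm{Shrink}(\iota_j/\sqrt{n_j},\ \eta I)$.
> 3. If $K_J$ has at least $q$ singular values that are at most $1/100$, return the span of $q$ corresponding left singular vectors.
> 4. Replace each $S_j$ by $S_j+U_j$.

**Theorem 2.** There is a constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $\tau=\tau^*_q((1+\varepsilon)\kappa)$ and $L_0=\varepsilon^{-1}\log\big(d(1+\Lambda)(1+\tau)\big)$. If $d\ge\max\{C,L_0^C\}$, then
$$T^*_q(\kappa)\ \le\ (1+\tau)\,L_0^C .$$

Both theorems are proved in Section 5. The condition on $d$ allows $\tau$ and $\Lambda$ to be as large as $\exp(d^{c})$ for a constant $c>0$.

## 4 The trapping number

We first relate $\gamma$ to the effective independence number. Connect each query $(b,u,\rho)$ to each outcome of $(F,M,N,Z)$ by an arc of weight $|g-h|\in[0,2]$. Let $1/\alpha(e)$ be the largest probability of an out-neighborhood after deleting the arcs of weight below $e$. Then $\alpha(e)$ is the mass of a fractional packing in the thresholded graph. With $\alpha^*=\inf_e\alpha(e)/e^2$, Markov's inequality and integration of the tail give
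$$\frac1{\alpha^*}\le\gamma\le\frac{1+\log(4\alpha^*)}{\alpha^*}.$$
So a learner can leave a trap in two ways. It can pay about $\alpha^*$ rounds to refute $h$, or about $x_i^2/\omega_i^2$ rounds to follow $h$ out of the box.

The factor $1+\varepsilon$ rarely matters. Suppose that $\Lambda$ and $\tau_q^*(4\kappa)$ are polynomial in $d$, and take $\varepsilon=1/\log^2d$. The function $\log\tau_q^*$ is monotone and has total variation $O(\log d)$ on $[1,4\kappa]$. Hence $\tau_q^*((1+\varepsilon)\kappa')\le2\tau_q^*(\kappa'/(1+\varepsilon))$ for all but an $O(1/\log d)$ fraction of $\kappa'\in[\kappa,2\kappa]$. For these values, $T_q^*(\kappa')=\widetilde\Theta(\tau_q^*(\kappa'))$.

Next, let $r=1$. The trap $M=1$, $N=0$, $h=g$ gives the lower bound $\Omega(\min\{x^2/\omega^2,e^x\})$. Here $\omega$ is the largest increment of $f$ over a distance $1/\sqrt d$ within $[-x/\sqrt d,x/\sqrt d]$. For $x$ above a logarithm, this is the rate conjectured by Rajaraman et al. (2024). This particular bound also holds on the unit sphere (see the end of Section 5). For $f(t)=|t|^p$ with $1<p<2$, it ra ises their lower bound from $d^p$ to the tight $d^2$.

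Local increments are not enough in general. Let $g$ be $u/(2\sqrt d)$, clipped to $[-1,1]$, plus a tent of height $1/4$ and half-width $d^{-3}$ centered at $u=1$. Then $x^2/\omega^2=O(d)$ for every $x$. Now take $M$ uniform on $[1,1+1/d]$, $N=0$, $x=\sqrt d$ and $h(u)=u/(2\sqrt d)$. Any fixed $u$ hits the tent with probability $O(d^{-2})$, and the linear parts differ by $O(1/d)$. The leak is therefore $O(d^{-2})$, and $\Omega(d^2)$ rounds are needed.

Finally, consider a polynomial $P$ that is not a function of fewer than $q$ linear forms. Take $F\in\mathbb R^{r\times(q-1)}$ and $N\in\mathbb R^{r\times r}$ such that $FF^\top+NN^\top$ is $\kappa$-bounded. The polynomial $P(Fb+Nz)-P(Fb)$ is nonzero, since otherwise $P$ would be invariant along the range of $N$, which has dimension at least $r-q+1$. Let $p_q(\kappa)$ be the maximum, over such pairs, of its lowest degree in $z$. This integer is nondecreasing in $\kappa$ and at most $\deg P$.

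**Corollary 1.** Suppose that $f$ is fixed and agrees with $P$ on the ball of radius $2\sqrt\kappa$. Unless $\kappa$ is one of the finitely many jump points of $p_q$,
$$T^*_q(\kappa)=\widetilde\Theta\big(d^{\max\{2,\,p_q(\kappa)\}}\big),$$
with constants that may depend on $f$.

The proof is in Appendix E. For instance, a multiple of $u_1^2+u_1^5u_2^3$ has $p_1=2$ and $p_2=3$. Its first direction costs $d^2$ rounds and its second costs $d^3$, although $u_2$ first appears in degree eight.

## 5 Analysis

We begin with the upper bound. We assume that $d$ is large and that $d>n_0$, so that $1\le J\le2L$. We write $a\lesssim b$ for $a\le L^{O(1)}b$. The four lemmas of this section are proved in the Appendix.

The first lemma says that shrinking is short and spares the directions that are poorly observed.

**Lemma 1.** Suppose that $\|WA\|^2\le2\kappa$ and $R\succeq\eta I$ almost surely. Then Shrink$(A,R)$ stops after $O(L)$ steps, $K$ is an invertible contraction, and $KK^\top$ is the identity on $U^\perp$. Moreover, with $\pi$-probability $1-O(L\beta)$, the following holds for all $y$:
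$$|y|\le1\ \text{ and }\ |R^{-1/2}WAy|\le1\quad\Longrightarrow\quad|K^{-1}y|\le7 . \tag{2}$$

The second lemma is the key step. Under a flat posterior, the directions that survive shrinking hardly affect the reward.

**Lemma 2.** Fix $a$, $A$, $\rho_1\in[0,1]$ and $\delta\ge T^{-1/2}$. Suppose that $\|WA\|^2\le2\kappa$, and that the matrix (1) with $s=WA$ satisfies $\mathbb E_\pi G\preceq(1-\beta)I$. Let $a_\rho=a+\rho Ay$, where $y$ is standard Gaussian and independent of $W$. If, for all $\rho\in[0,\rho_1]$,
$$\|g(Wa_\rho)-H(a_\rho)\|_2\le\delta\quad\text{and}\quad\|g(Wa_\rho+R^{1/2}Z)-g(Wa_\rho)\|_2\le\delta,$$
then $\|g(Wa_{\rho_1})-g(Wa)\|_2=O(L^4\delta)$.

The third lemma splits the covariance into directions that are known at one scale and unobserved at the next.

**Lemma 3.** Let $\Sigma$ be $\kappa$-bounded. For $0\le j\le J$, let $R_j,\Gamma_j\succeq0$ satisfy $R_j\preceq\Sigma+\beta I$ and $\Sigma\preceq R_j+\Gamma_j+O(\beta)I$. Then there are a matrix $0\preceq E\preceq\Gamma_J$ and vectors $p_{j,i}$, for $j<J$ and $i\le r$, such that
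$$p_{j,i}p_{j,i}^\top\preceq2\Gamma_j,\qquad p_{j,i}p_{j,i}^\top\preceq O(1/\beta)\sum_{l\le j+1}R_l,$$
$$\Big\|R_0+E+\sum_{j,i}p_{j,i}p_{j,i}^\top-\Sigma\Big\|=O(J\sqrt\beta).$$

### Proof of Theorem 2

**Reduction to a prior.** Call $W$ *balanced* if $\|WP_{V_j}W^\top/n_j-\Sigma\|\le\beta$ for all $j$. After a uniformly random rotation of the coordinates, the entries of these differences have mean zero and variance $O(1/n_j)$. By Chebyshev's inequality, $W$ is then balanced with probability at least $0.99$.

For a fixed number of rounds, Pinsker's inequality shows that the expected score is Lipschitz in $W$, uniformly over learners. We can therefore apply the minimax theorem on a fine finite net. It suffices to achieve Bayes score $0.8$ for every finitely supported prior on balanced matrices. Fix such a prior.

**The output is good.** Suppose that Step 3 returns a subspace, and let $v$ be a unit vector in it. On the event (2), every unit $y\in\ker W$ satisfies
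$$|\langle v,y\rangle|=|\langle K_J^\top v,K_J^{-1}y\rangle|\le0.07 .$$
Hence the posterior expected score exceeds $0.9$.

**Counting rounds.** Define the gain of Step 4 as
$$\mathcal G=\sum_j\|W(P_{S_j+U_j}-P_{S_j})\|_F^2/n_j .$$
We say that a stage *stalls* if it reaches Step 4 with $\mathbb E_\pi\mathcal G\le\beta^3$. Suppose first that no stage stalls. By balance, the gains of all stages add up to at most $2r\kappa(J+1)$. We may thus abort after $O(J/\beta^3)$ stages and lose probability at most $0.01$. Until then, Lemma 1 gives $\dim S\le m$ for some $m=L^{O(1)}$ that does not depend on $C_0$. We take $C_0$ so large that $n_0\ge 8(m+L)/\beta^2$.

Within one stage, let $Y_j$ be a quantization of the restriction of $W$ to $S+V_j$. We choose it to determine the mean rewards there up to $1/(2\sqrt T)$, which is possible with entropy $O(n_jL)$. Each observation is subgaussian with variance proxy $2$ under the posterior. By the Donsker–Varadhan inequality, as used by Russo and Van Roy (2016), a query that violates flatness at level $j$ reveals at least
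$$\tfrac14\operatorname{Var}_\pi\mathbb E[g(Wa)\mid Y_j]\ \ge\ \frac{n_j}{8T}$$
nats about $Y_j$. By the chain rule, there are $O(TL)$ such queries per stage in expectation. Aborting after $TL^{O(1)}$ queries in total loses another $0.01$, so the Bayes score exceeds $0.8$.

It remains to show that *a stalled stage yields a trap for $(1+\varepsilon)\kappa$ with $\ell\lesssim1/T$*. Fix a stalled stage and its posterior $\pi$. The spaces $S_j$ below are those before Step 4.

**Unlearned directions have little effect.** Let $D_j=\iota_jK_j/\sqrt{n_j}$ and $R_j=WD_jD_j^\top W^\top$. Suppose that $a\in S+V_j$ and $|a|^2+\rho^2\le(1-\beta)^2$. By Gaussian concentration, $|a+\rho D_jy|\le1$ except with probability $e^{-\beta^2n_j/2}\le1/T$. Flatness then gives the first hypothesis of Lemma 2, and Lipschitz continuity gives the second with $R=\eta I$. For all such $a$ and $\rho$, we obtain
$$\|g(W(a+\rho D_jy))-g(Wa)\|_2\lesssim\sqrt{n_j/T}. \tag{3}$$

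**Transfer to the collected directions.** For $j<J$, let
$$\bar R_j=\eta I+\beta^4\sum_{l\le j+1}R_l .$$
Given $W$, the vector $\bar R_j^{1/2}Z$ is distributed as $\sum_{l\le j+1}\beta^2WD_ly_l+\sqrt\eta Z$ with independent Gaussians $y_l$. Starting from $a\in S$ with $|a|\le1-2\beta$, add these terms in increasing order of $l$. Before term $l$ is added, the action lies in $S+V_l$ and is independent of $W$. It satisfies the norm condition of (3) except with probability $O(J/T)$. Hence
$$\|g(Wa+\bar R_j^{1/2}Z)-g(Wa)\|_2\lesssim\sqrt{n_j/T}. \tag{4}$$

Let the columns of $B_j$ be an orthonormal basis of $S_j$ divided by $\sqrt{n_j}$. Let $K_j'$ be the matrix returned by Shrink$(B_j,\bar R_j)$, and put $A_j=B_jK'_j$. By the choice of $n_0$, we have $|A_jy|\le\beta$ except with probability $1/T$. So flatness and (4) let us apply Lemma 2 again. After Jensen's inequality, this gives
$$\|H(a+A_jy)-H(a)\|_2\lesssim\sqrt{n_j/T}\qquad\text{for }a\in S,\ |a|\le1-3\beta .$$
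For a fixed $z$ with $|z|\le1$, the density of $z+y$ relative to $y$ has $L^2$ norm at most $\sqrt e$. Comparing both $H(a)$ and $H(a+A_jz)$ with $H(a+A_j(z+y))$ therefore yields
$$|H(a+A_jz)-H(a)|\lesssim\sqrt{n_j/T}, \tag{5}$$
whenever both points lie in $S$ and have norm at most $1-3\beta$.

**Splitting the covariance.** Since Step 3 did not return, at most $q-1$ singular values of $K_J$ are at most $1/100$. Let $Q\in\mathbb R^{d\times(q-1)}$ contain their left singular vectors, padded with zero columns. These columns lie in $U_J$. Put
$$B_J=P_{S_J}Q/\sqrt d,\qquad R_J'=W(I-QQ^\top)W^\top/d\preceq10^4R_J ,$$
and let $\Gamma_j=WB_jB_j^\top W^\top$ for all $j\le J$.

With $\pi$-probability at least $1/2$, we have $\mathcal G\le\beta^2$, and (2) holds for every $K_j'$. Fix such a $W$. For $j<J$, balance and $I\preceq K_jK_j^\top+P_{U_j}$ give $\Sigma\preceq R_j+\Gamma_j+2\beta I$. Also, $\|WQ/\sqrt d-WB_J\|\le\beta$, so $\Sigma\preceq R'_J+\Gamma_J+O(\beta)I$. We can thus apply Lemma 3 with $R_J'$ in place of $R_J$.

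The resulting $E$ equals $WB_JYY^\top B_J^\top W^\top$ for a square contraction $Y$. Each $p_{j,i}$ equals $WB_jy$ for some $|y|\le\sqrt2$, and it satisfies $|\bar R_j^{-1/2}p_{j,i}|=O(\beta^{-5/2})$. Applying (2) to $\beta^3y$ shows that $p_{j,i}=WA_jz$ for some $|z|\le7\beta^{-3}$.

**Removing the dependence on $W$.** A feasible linear program in standard form with $n$ equality constraints and a finite optimum has an optimal solution with at most $n$ nonzero entries. We use this twice. First, we rewrite $\sum p_{j,i}p_{j,i}^\top$ as a nonnegative combination of $k$ of its terms, with total weight at most $rJ$. Second, after absorbing these weights, we replace each coefficient vector by an $r$-sparse one with no larger $\ell_1$ norm. The sum becomes $\sum_{i\le k}Ww_iw_i^\top W^\top$, where
$$w_i=A_{j_i}z_i,\qquad \|z_i\|_1\le\zeta:=7\beta^{-3}\sqrt{rJm}.$$

Round the entries of each $z_i$ toward zero to multiples of $\beta$, and round $Y$ to a $\beta$-net of the contractions. Set
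$$F=(1-5\beta)WB_JY,\qquad M=(Ww_1,\dots,Ww_k),\qquad N=(1-5\beta)R_0^{1/2}.$$
Then $FF^\top+MM^\top+NN^\top$ is within $O(L^{-2})$ of $\Sigma$, so it is $(1+\varepsilon)\kappa$-bounded.

There are only $L^{O(1)}$ possible lists $(Y,(j_i,z_i)_{i\le k})$. Hence one *fixed* list gives a $(1+\varepsilon)\kappa$-bounded sum on an event $\mathcal E$ with $\pi(\mathcal E)\ge L^{-O(1)}$.

**The trap.** Use this list, and give $(F,M,N)$ its law conditional on $\mathcal E$. Set
$$x_i=\frac{\beta\sqrt{n_{j_i}}}{k\zeta},\qquad a(b,u)=(1-5\beta)\sqrt d\,B_JYb+\sum_iu_iw_i,\qquad h(b,u)=H(a(b,u)).$$
Since $\zeta$ does not depend on $C_0$, a large $C_0$ ensures that $x_i\ge L$. Thus $e^{-x_i}\le1/T$.

For $u\in X$, we have $|\sum_iu_iw_i|\le\beta$, so $|a(b,u)|\le1-4\beta$. Applying (5) in $\lceil\zeta\rceil$ steps gives $\omega_i^2/x_i^2\lesssim1/T$.

Finally, $Wa(b,u)=\sqrt d\,Fb+Mu$. When $|b|^2+\rho^2\le1$, the pair $(a(b,u),(1-5\beta)\rho)$ satisfies the norm condition of (3). So (3) with $j=0$, together with flatness, gives
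$$\gamma\lesssim\frac{n_0}{T\,\pi(\mathcal E)}\lesssim\frac1T .$$

We have shown that, for some constant $C_1$ and all large $d\ge L^{C_1}$, either $\tau\ge T/L^{C_1}$ or $T_q^*(\kappa)\le TL^{C_1}$. Take $T=(1+\tau)L_0^{C_1+1}$. For large $C$, the assumption on $d$ gives $L\le2L_0$ and $L_0>2^{C_1}$. This excludes the first alternative. ∎

The lower bound rests on one more lemma. Its proof again adds an artificial side observation and weights it by its strength.

**Lemma 4.** Let $\theta$ be a random vector with $\mathbb Ee^{\langle w,\theta\rangle}\le e^{|w|^2/2}$ for all $w$. Suppose that in each round a learner chooses $a_t$ with $|a_t|\le1$ and a function $\phi_t:\mathbb R\to[-1,1]$ satisfying
$$|\phi_t(u)-\phi_t(u')|\le\omega(1+|u-u'|),$$
and observes $\phi_t(\langle a_t,\theta\rangle)+\xi_t$. Then the mutual information between $\theta$ and the transcript of $T$ rounds is at most $28\omega^2T$.

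### Proof of Theorem 1

Take a trap with leak $\ell$, and a learner using $1\le T\le c/\ell$ rounds, where $c$ is a small constant. Then $x_i\ge\log(T/c)$ for all $i$. Draw
$$W=\big(\sqrt d\,F,\ \ M\Xi+N\Xi'\big),$$
where $\Xi$ and $\Xi'$ are independent standard Gaussian matrices with $d-q+1$ columns. With probability at least $0.99$, the matrix $WW^\top/d$ is $(1+\varepsilon)\kappa$-bounded.

Write actions as $(b_t,a_t')$, according to these two blocks. The returned subspace contains a unit vector of the form $v=(0,a'_{T+1})$.

Extend $h$ outside $X$ by clipping the coordinates of $u$. Let $\mathbb P_0$ be the law of the game when the mean reward is replaced by $h(b_t,\Xi a_t')$. Under $\mathbb P_0$, condition on all rows of $\Xi$ except row $i$, and apply Lemma 4 with $\omega=\omega_i$. Since $\mathbb Ee^{\langle a,\Xi_i\rangle^2/4}\le\sqrt2$ for any fixed $|a|\le1$, the Donsker–Varadhan inequality gives
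$$\mathbb E_0\max_{t\le T+1}\langle a_t',\Xi_i\rangle^2\le4\Big(28\omega_i^2T+\log\big(\sqrt2(T+1)\big)\Big)\le c'x_i^2 ,$$
where $c'\to0$ as $c\to0$. Under $\mathbb P_0$, the matrices $F,M,N,\Xi'$ are independent of $\Xi$ and the transcript. In particular, $\mathbb E_0|\Xi'a'_{T+1}|^2=r$.

Let $\mathcal A$ be the event that $WW^\top/d$ is $(1+\varepsilon)\kappa$-bounded, that $\Xi a'_t\in X$ for all $t$, and that $|\Pi v|^2\le0.1$. When the first condition holds,
$$|\Pi v|^2\le\frac{2\kappa^2}{d}\big(|\Xi a'_{T+1}|^2+|\Xi'a'_{T+1}|^2\big).$$
Since $x_i\le\sqrt d$, Markov's inequality gives $\mathbb P_0(\mathcal A)\ge0.97$ for small $c$ and large $d$.

Let $\mathbb P_1$ use the true mean reward when $\Xi a_t'\in X$, and the substitute otherwise. The true law agrees with $\mathbb P_1$ on $\mathcal A$. By the independence above and the definition of $\gamma$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le T\gamma/2\le c/2 .$$
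By Pinsker's inequality, $\mathcal A$ has true probability at least $0.9$. Some admissible $W$ therefore gives an expected score of at most $0.2$. With no queries, the expected score under a rotation-invariant prior is at most $r/d$, which covers the case $c/\ell<1$. ∎

When $r=1$, $M=1$ and $N=0$, the same proof works with $\Xi$ uniform on the sphere of radius $\sqrt d$. Indeed, this law satisfies both exponential moment bounds used above.

## 6 Conclusions and open problems

We have determined the number of noisy adaptive queries needed to learn a multi-index model with an arbitrary known link, up to logarithmic factors and a small change in conditioning. Several questions remain. Our algorithm is not computationally efficient, and the exponent of its logarithmic factor grows with $r$. The upper bound does not cover trapping numbers above $\exp(d^c)$. Finally, we do not have a matching lower bound for every link when $\Theta\Theta^\top$ is known exactly, because this knowledge may help the learner to calibrate.

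## Appendix

### A Proof of Lemma 1

The routine is a regularized relative of the rescaling of Forster (2002). One step multiplies $\det(ss^\top+R)$ by $1-\frac34v^\top Gv$, so it lowers $\mathbb E_\pi\log\det(ss^\top+R)$ by at least $1/2$. The total decrease is at most $r\log(1+2\kappa/\eta)=O(L)$. Each factor of $K$ is an invertible contraction that preserves $U$ and fixes $U^\perp$ pointwise. This proves the first claims.

Let $y$ be as in (2), and follow $z=K^{-1}y$ through the routine. We always have $sz=WAy$. By (1) and the Cauchy–Schwarz inequality,
$$\langle v,z\rangle^2\le v^\top(I-G)v\cdot z^\top(I+s^\top R^{-1}s)z\le v^\top(I-G)v\cdot(1+|z|^2).$$
One step adds $3\langle v,z\rangle^2$ to $|z|^2$. At the end, therefore, $1+|z|^2\le2e^{3\Delta}$, where $\Delta$ is the sum of $v^\top(I-G)v$ over all steps. This sum does not depend on $y$, and $\mathbb E_\pi\Delta=O(L\beta)$. On the event $\Delta\le1$, we get $|z|<7$. ∎

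### B Proof of Lemma 2

Fix $\rho\le\rho_1$. Let $\psi(y)=H(a_\rho)$ and $c=\rho sy+R^{1/2}Z$. By the hypotheses, $\psi(y)$ is within $2\delta$ in $L^2$ of $g(Wa+c)$. Hence
$$\mathbb E\operatorname{Var}(\psi\mid W,c)\le4\delta^2 .$$

We now use a standard Hermite argument; see Barthe et al. (2011) for related inequalities. Given $(W,c)$, draw a conditionally independent copy $y'$ of $y$. For fixed $W$, the pair $(y,y')$ is Gaussian. Its cross-covariance $G_\rho$ is given by (1) with $\rho s$ in place of $s$, so $G_\rho\preceq G$. Let $\psi_n$ be the normalized Hermite coefficient tensors of $\psi$. Then
$$\operatorname{Var}\big(\mathbb E[\psi\mid W,c]\,\big|\,W\big)=\sum_{n\ge1}\langle\psi_n,G_\rho^{\otimes n}\psi_n\rangle\le\sum_{n\ge1}\langle\psi_n,(G\otimes I^{\otimes(n-1)})\psi_n\rangle .$$
The tensors do not depend on $W$, so the right-hand side has mean at most $(1-\beta)\operatorname{Var}\psi$. It follows that $\operatorname{Var}\psi\le4\delta^2/\beta$.

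Let $\mu_\rho$ and $\sigma_\rho^2$ be the mean and variance of $g(Wa_\rho)$ given $W$. The last bound and the first hypothesis give $\|\sigma_\rho\|_2\le3\delta/\sqrt\beta$. Since $\mu_\rho=\mathbb E_Z\,g(Wa+\rho(ss^\top)^{1/2}Z)$, differentiating the Gaussian density gives
$$|\partial_\rho\mu_\rho|=\rho^{-1}\Big|\mathbb E_Z\big[(|Z|^2-r)\,g(Wa+\rho(ss^\top)^{1/2}Z)\big]\Big|\le\sqrt{2r}\,\sigma_\rho/\rho .$$

By Lipschitz continuity, there is $\rho_0=e^{-O(L)}$ such that $|\mu_\rho-g(Wa)|\le T^{-1/2}$ for all $\rho\le\rho_0$. Integrating from $\rho_0$ if necessary, we get $\|\mu_{\rho_1}-g(Wa)\|_2=O(L\delta/\sqrt\beta)$. Adding $\|\sigma_{\rho_1}\|_2$ finishes the proof. ∎

### C Proof of Lemma 3

The telescoping below follows the proof of the equivalence theorem of real interpolation (Bergh and Löfström, 1976). Change coordinates so that $\Sigma+2\beta I$ becomes $I$. This distorts norms only by constants, and the hypotheses become
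$$R_j\preceq(1-\Omega(\beta))I,\qquad I\preceq R_j+\Gamma_j+O(\beta)I .$$
In particular, $I\preceq2(R_j+\Gamma_j)$. Define the decreasing sequence
$$E_j=\Big((I-R_0)^{-1}+\beta^{-1}\sum_{l=1}^jR_l\Big)^{-1},$$
so that $I=R_0+\sum_{j<J}(E_j-E_{j+1})+E_J$.

We have $E_0=I-R_0$, and $E_j\preceq(I+R_j/\beta)^{-1}\preceq I-R_j+\beta I$ for $j\ge1$. Thus, for all $j$,
$$E_j\preceq\Gamma_j+O(\beta)I\preceq2\Gamma_j+O(\beta)R_j . \tag{6}$$
Moreover,
$$E_j-E_{j+1}\preceq I-E_{j+1}\preceq E_{j+1}^{-1}-I\preceq O(1/\beta)\sum_{l\le j+1}R_l . \tag{7}$$

Recall that if $DD^\top\preceq A+B$ with $A,B\succeq0$, then $D=A^{1/2}Y_1+B^{1/2}Y_2$ for contractions $Y_1,Y_2$. Write $E_j-E_{j+1}=\sum_{i\le r}v_{j,i}v_{j,i}^\top$. By (6), we can split $v_{j,i}=p_{j,i}+e_{j,i}$ with
$$p_{j,i}p_{j,i}^\top\preceq2\Gamma_j,\qquad e_{j,i}e_{j,i}^\top\preceq O(\beta)R_j .$$
Together with (7), this gives both bounds on $p_{j,i}$, and it shows that $|e_{j,i}|=O(\sqrt\beta)$. In the same way, the first inequality in (6) gives $E_J^{1/2}=\Gamma_J^{1/2}Y_1+O(\sqrt\beta)$. Take $E=\Gamma_J^{1/2}Y_1Y_1^\top\Gamma_J^{1/2}$ and add up the errors. ∎

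### D Proof of Lemma 4

Each observation carries at most $1/2$ nat, so we may assume that $0<\omega^2\le1/32$. Let $s=4\omega$. Add to the transcript the side observations $c'_t=s\langle a_t,\theta\rangle+\xi_t'$, with fresh standard Gaussian noise. Let $\mathcal I$ be the mutual information between $\theta$ and this larger transcript. Define the least-mean-squares iterates
$$w_1=0,\qquad w_{t+1}=w_t+s\big(c'_t-s\langle a_t,w_t\rangle\big)a_t .$$
Put $e_t=\langle a_t,\theta-w_t\rangle$ and $\mathcal D=s^2\sum_t\mathbb Ee_t^2$.

Compare the two observations of round $t$ with unit-variance Gaussians centered at $s\langle a_t,w_t\rangle$ and $\phi_t(\langle a_t,w_t\rangle)$. The chain rule gives
$$\mathcal I\le\tfrac12\sum_t\mathbb E\big[s^2e_t^2+\omega^2(1+|e_t|)^2\big]\le\tfrac9{16}\mathcal D+\omega^2T .$$
On the other hand, expanding the square gives
$$\mathbb E|\theta-w_{t+1}|^2\le\mathbb E|\theta-w_t|^2-(2-s^2)s^2\,\mathbb Ee_t^2+s^2 .$$
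Sum over $t$, use $s^2\le1/2$, and apply the Donsker–Varadhan inequality:
$$\tfrac32\mathcal D\le s^2T+2\,\mathbb E\big[\langle\theta,w_{T+1}\rangle-|w_{T+1}|^2/2\big]\le16\omega^2T+2\mathcal I .$$
The two bounds yield $\mathcal D\le48\omega^2T$, and hence $\mathcal I\le28\omega^2T$. ∎

### E Proof of Corollary 1

Let $p=p_q(\kappa)$. By Theorems 1 and 2 with a small fixed $\varepsilon$, it suffices to show that $\tau^*_q(\kappa')=\Theta(d^{\max\{2,p\}})$ for $\kappa'$ near $\kappa$.

For the lower bound, take all $x_i=\sqrt d$. A pair $(F,N)$ attaining $p$, with $M=0$ and $h=f(Fb)$, has leak $O(d^{-p})$. The choice $F=0$, $N=0$, $M=(I,0)$ and $h=g(Mu)$ has leak $O(d^{-2})$.

For the upper bound, take any trap. We may assume that all $x_i\ge2$, since otherwise $\ell\ge e^{-2}$. Let
$$\Psi(b,u,z)=P\big(Fb+(Mu+Nz)/\sqrt d\big).$$
Draw $(b,u,z)$ uniformly from $\{|b|\le\frac12\}\times\frac1{2k}X\times[-1,1]^r$. The law of $z$ is dominated by a constant times the law of $Z/2$. So the definition of the leak gives
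$$\mathbb E\big(\Psi(b,u,z)-\Psi(b,u,0)\big)^2=O(\ell),\qquad \mathbb E\big(\Delta_i\Psi(b,u,0)\big)^2=O(x_i^2\ell),$$
where $\Delta_i$ is the unit forward difference in $u_i$. By Markov's inequality, a single realization of $(F,M,N)$ satisfies all these bounds. Fix it.

Write $\Psi=\sum c_{\nu,\nu'}(b)\,u^\nu z^{\nu'}$, and fix a norm on the polynomials in $b$. After rescaling $u_i$ by $x_i$, we can use the equivalence of norms on polynomials of bounded degree. If $\nu'\ne0$, the first bound gives $\|c_{\nu,\nu'}\|=O(\sqrt\ell)$.

On such polynomials, $\partial_i=\log(1+\Delta_i)$ is a finite series, and $\Delta_i$ is bounded uniformly in $x_i\ge1$. The second bound therefore also holds for $\partial_i\Psi$. Whenever $\nu_i\ge1$, it gives
$$\|c_{\nu,0}\|\,x^\nu=O(x_i^2\sqrt\ell).$$
Choose such an $i$ with the smallest $x_i$. We conclude that the coefficients of total degree $n$ in $(u,z)$ are $O(\sqrt\ell)$ for $n\ge2$, and $O(\sqrt{d\ell})$ for $n=1$.

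These coefficients equal $d^{-n/2}$ times those of $P(Fb+Mu+Nz)$. The matrices $(M,N)$ and $(MM^\top+NN^\top)^{1/2}$ have the same range. By the definition of $p$, some coefficient of $P(Fb+Mu+Nz)$ with $1\le n\le p$ is thus nonzero. By compactness of the admissible triples, the largest such coefficient is bounded below uniformly. Hence $\ell=\Omega(d^{-\max\{2,p\}})$. ∎
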